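# Uniform Convergence of Diffusion Maps to the Heat Kernel: Nonsmooth Sets and the Sharp Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical heat kernel that the diffusion maps (DM) kernel generates from $N$ random samples with bandwidth $\epsilon$. Harlim, Huang and Song proved that a truncation of it converges uniformly for uniform samples on a closed smooth manifold, provided that $\epsilon$ is at least a small negative power of $N$. We determine exactly when uniform convergence holds, on a much larger class of sets. The data may have any density bounded above and below on a compact, Ahlfors regular, $d$-rectifiable set with a Poincaré inequality, so boundaries, corners and branching are allowed. For $d\ge2$ and $\epsilon\to0$, the kernel built from the DM eigenfunctions converges uniformly to the heat kernel if and only if $N\epsilon^{d/2}\to\infty$. In particular, the bandwidth may lie below the fill distance. The number of retained modes may diverge at any speed, up to no truncation. On closed smooth manifolds we also obtain the uniform rate $N^{-2/(d+4)}$, and the rate $(\log N/N)^{2/(d+4)}$ in the symmetric normalization of Harlim, Huang and Song.

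## 1 Introduction

A kernel method inherits its hypothesis space from its kernel. For data on a low-dimensional set $\mathcal M\subset\mathbb R^n$, the heat kernel of $\mathcal M$ is a natural choice, but it has to be estimated, and prediction requires its values away from the training points. This leads to the question of when the diffusion maps (DM) construction [12] recovers the heat kernel uniformly on $\mathcal M\times\mathcal M$.

On closed smooth manifolds, Dunson, Wu and Wu [15] proved convergence on the training set. Harlim, Huang and Song [19, Theorem 3.1] extended it to $\mathcal M\times\mathcal M$ for uniform samples. They assume
$$C(\log N/N)^{s_d}\le\epsilon^{1/2}\le CK^{-5+1/d},\qquad s_d=\min\Big\{\frac1{4d+13},\frac2{d^2+3d}\Big\},$$
together with a spectral gap condition, and their error for $K$ modes at a fixed time is $O(K^{-1}+\epsilon^{1/4})$. Cheng and Wu [11] obtained the rate $N^{-2/(d+6)}$, up to logarithms, for the semigroup applied to a fixed bounded function. They left the analysis of heat kernel estimators open. For individual eigenpairs, García Trillos, Li and Venkatraman [17] reached $N^{-2/(d+4)}$, up to logarithms, in mean-square norms. First-order expansions are given in [5].

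Less is known without smoothness or with sparse data. Spectral convergence holds on several classes of singular spaces [1, 6, 20]. Divol [13] compares empirical and population eigenpairs at the same bandwidth on spaces with a Poincaré inequality, when each point has at least $C\log N$ neighbors. Below that threshold there are $\Gamma$-convergence results [9], spectral results on percolation clusters [4], and mixing time bounds for kernels with stretched exponential tails [8], all in Euclidean domains. These results do not give uniform convergence of the DM heat kernel.

This paper makes two contributions. First, we prove uniform convergence on rectifiable sets with a Poincaré inequality, for merely measurable sampling densities, and show that for $d\ge2$ it holds if and only if $N\epsilon^{d/2}\to\infty$ (Theorem 3.1). Second, on closed smooth manifolds we prove a finite-sample bound over this entire range of bandwidths (Theorem 4.1). It contains the bound of [19]; for surfaces it raises the exponent of $\log N/N$ from $2/189$ to $1/3$. Theorem 3.1 concerns the kernel of [19] divided by an explicit diagonal factor, and Proposition 4.2 shows that this division cannot be omitted.

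The proofs rest on an exact factorization of the Gaussian weights, which reduces all dependence on the data to one scalar function. Several other ingredients come from earlier work. Kernel interpolation of graph functions appears in [7, 10], and residuals are measured in negative Sobolev norms in [13, 17]. The use of negative moments in place of uniform ellipticity follows [3]. The competition between kernel tails and holes in the sample, which makes $d=2$ the borderline dimension, was identified in [8]. Our smoothing estimates adapt Nash's argument [21] and the Littlewood–Paley–Stein method on graphs [14].

Section 2 fixes the setting. Section 3 states and proves the convergence criterion, Section 4 gives the error analysis on smooth manifolds, and Section 5 is a brief summary. Appendix A contains a Gaussian expansion, and Appendix B the proofs of two lemmas.

## 2 Overview of the setting

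Let $\mathcal M\subset\mathbb R^n$ be compact, let $\mathrm{Vol}$ be the $d$-dimensional Hausdorff measure on $\mathcal M$, and write $dz=d\mathrm{Vol}(z)$ and $V=\mathrm{Vol}(\mathcal M)>0$. Balls are Euclidean, $\nabla$ is the tangential gradient, and $\bar\nabla$ is the gradient in $\mathbb R^n$. Unless indicated otherwise, the constants $c,C>0$ depend only on $\mathcal M$ and the sampling density.

**Assumption 2.1.**

(a) $\mathcal M$ is countably $d$-rectifiable, and $cr^d\le\mathrm{Vol}(B(z,r))\le Cr^d$ for $z\in\mathcal M$ and $0<r\le\operatorname{diam}\mathcal M$.

(b) For some $s\in(1,2)$, all such balls $B=B(z,r)$ and all Lipschitz $u$, with $u_B$ the mean of $u$ on $B$,
$$r^{-d}\int_B|u-u_B|\le Cr\Big(r^{-d}\int_{B(z,Cr)}|\nabla u|^s\Big)^{1/s}.$$

(c) The data $X=\{x_1,\dots,x_N\}$ are i.i.d. with law $\mu=q\,\mathrm{Vol}$, where $q$ is measurable and $0<q_{\min}\le q\le q_{\max}$.

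Conditions (a) and (b) hold for compact connected Lipschitz submanifolds, with or without boundary. They also hold for finite connected simplicial complexes of pure dimension $d$ that are locally chainable through their $(d-1)$-faces [22], such as several sheets glued along a common edge. By Hölder's inequality we may increase $s$, and we take $s>2d/(d+2)$.

### 2.1 The heat kernel of $\mathcal M$

The *blow-up* of a measure at $z$ is its image under $x\mapsto(x-z)/\sqrt\epsilon$, multiplied by $\epsilon^{-d/2}$. We use the following known facts.

**Lemma 2.1.** Let Assumption 2.1 hold.

(a) ([2, Theorems 2.83 and 2.90].) At almost every $z$, the blow-ups of $\mathrm{Vol}$ converge vaguely, as $\epsilon\to0$, to Lebesgue measure on a $d$-plane $T_z$. The lower volume bound then gives $\operatorname{dist}(x-z,T_z)=o(|x-z|)$ for $x\in\mathcal M$. For Lipschitz $u$ and almost every $z$,
$$u(x)=u(z)+\nabla u(z)\cdot(x-z)+o(|x-z|),\qquad x\in\mathcal M.$$

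(b) ([16]; [18, Theorems 5.1 and 8.1].) The gradient on Lipschitz functions is closable in $L^s$ and in $L^2$. Denote the domains of the closures by $W^{1,s}$ and $W^{1,2}$. The space $W^{1,s}$ embeds continuously in $L^{s^*}$ for some finite $s^*>2$, and compactly in $L^2$. If $f\in W^{1,s}$ and $\nabla f\in L^2$, then $f\in W^{1,2}$.

(c) ([23].) The generator $\Delta$ of the Dirichlet form $\mathcal E(u,v)=\int\nabla u\cdot\nabla v$ on $W^{1,2}$ has a continuous heat kernel with Gaussian upper bounds,
$$H(x,y;t)=\sum_{j\ge0}e^{\nu_jt}\varphi_j(x)\varphi_j(y),\qquad 0=\nu_0>\nu_1\ge\cdots\to-\infty.$$
Consequently the $L^2$-orthonormal eigenfunctions $\varphi_j$ are continuous and span a dense subspace of $C(\mathcal M)$.

The results of [23] apply because Assumption 2.1(b) makes the intrinsic metric of $\mathcal E$ comparable to the Euclidean one. On a smooth manifold $\Delta$ is the Laplace–Beltrami operator, with Neumann conditions if there is a boundary.

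### 2.2 The DM kernel

Let $\mu_N$ be the empirical measure of $X$, let $\epsilon\le1$, and set
$$g_\epsilon(x,y)=(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/(4\epsilon)},\qquad \rho=N\epsilon^{d/2}.$$
Define
$$q_{\epsilon,N}=\int g_\epsilon(\cdot,y)\,d\mu_N(y),\qquad \sigma=\frac{\mu_N}{q_{\epsilon,N}},\qquad p=\int g_\epsilon(\cdot,y)\,d\sigma(y),\qquad \hat q_{\epsilon,N}=\frac p{q_{\epsilon,N}}.$$
The DM kernel of [19] is
$$k_{\epsilon,N}(x,y)=\frac{g_\epsilon(x,y)}{q_{\epsilon,N}(x)q_{\epsilon,N}(y)\sqrt{\hat q_{\epsilon,N}(x)\hat q_{\epsilon,N}(y)}},$$
in which the prefactor of $g_\epsilon$ cancels. The sample points are almost surely distinct, so its integral operator on $L^2(\mu_N)$ has eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{N-1}>0$. Let $\psi_j$ be the Nyström extensions to $\mathcal M$ of the orthonormal eigenvectors.

**Definition 2.1.** For $1\le K\le N$,
$$H^K_{\epsilon,N}(x,y;t)=\sum_{j<K}\lambda_j^{t/\epsilon}\psi_j(x)\psi_j(y),\qquad \bar H^K_{\epsilon,N}(x,y;t)=\frac{H^K_{\epsilon,N}(x,y;t)}{\sqrt{\hat q_{\epsilon,N}(x)\hat q_{\epsilon,N}(y)}}.$$

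The first kernel is the estimator of [19]. The second is the same sum with $\psi_j$ replaced by the classical DM eigenfunctions $\bar\psi_j=\psi_j/\sqrt{\hat q_{\epsilon,N}}$. These satisfy $P\bar\psi_j=\lambda_j\bar\psi_j$ on $\mathcal M$, where
$$Pv(x)=\frac1{p(x)}\int g_\epsilon(x,y)v(y)\,d\sigma(y),$$
and they are orthonormal for the measure $m=p\sigma$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(m)$. On this space $P$ is self-adjoint and $0\le P\le1$.

For $x\in\mathcal M$, put $h^x_1=g_\epsilon(x,\cdot)/(p(x)p(\cdot))$ and $h^x_{k+1}=Ph^x_k$. These are probability densities with respect to $m$, and
$$P^kv(x)=\langle h_k^x,v\rangle,\qquad \bar H^N_{\epsilon,N}(x,y;2k\epsilon)=\langle h^x_k,h^y_k\rangle.\tag{1}$$

The measure $d\Gamma(x,y)=g_\epsilon(x,y)\,d\sigma(x)d\sigma(y)$ has both marginals equal to $m$. Define
$$Dv(x,y)=\frac{v(x)-v(y)}{\sqrt{2\epsilon}},\qquad \mathcal E_N(u,v)=\int Du\,Dv\,d\Gamma=\frac1\epsilon\langle u,(1-P)v\rangle,$$
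and abbreviate $\mathcal E_N(v)=\mathcal E_N(v,v)$, and likewise for $\mathcal E$. The norm $\|\cdot\|_r$ is that of $L^r(m)$ or $L^r(\Gamma)$, and $\|v\|_{1,r}=\|v\|_r+\|Dv\|_r$. The norm $\|\cdot\|_{L^r}$ refers to $\mathrm{Vol}$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal M$ or $\mathcal M\times\mathcal M$.

If $B$ is any ball of radius $\sqrt\epsilon$, then $q_{\epsilon,N}\ge c\epsilon^{-d/2}\mu_N(B)$ on $B$. Hence $\sigma(B)\le C\epsilon^{d/2}$ for *every* data set. Summing over balls gives, for fixed $\kappa>0$ and $k\ge0$,
$$\sup_{z\in\mathbb R^n}\int g_{\kappa\epsilon}(z,x)\Big(1+\frac{|x-z|}{\sqrt\epsilon}\Big)^k d(\sigma+\mathrm{Vol})(x)\le C_{\kappa,k}.\tag{2}$$
In particular $p\le C$. The measures $\sigma,m,\Gamma$ have bounded mass, and $\|Du\|_r\le C_r\operatorname{Lip}(u)$ for $r<\infty$.

## 3 Limiting DM kernel on nonsmooth sets

The following theorem is our main result.

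**Theorem 3.1.** Let Assumption 2.1 hold with $d\ge2$. Let $\epsilon\to0$ and $K\to\infty$ as $N\to\infty$, with $K\le N$. The following are equivalent.

(i) $N\epsilon^{d/2}\to\infty$.

(ii) For every $t_0>0$,
$$\sup_{t\ge t_0}\big\|\bar H^K_{\epsilon,N}(\cdot,\cdot;t)-H(\cdot,\cdot;t)\big\|_{L^\infty(\mathcal M\times\mathcal M)}\longrightarrow0\quad\text{in probability}.$$

(iii) For some $t>0$, $\|\bar H^K_{\epsilon,N}(\cdot,\cdot;t)-H(\cdot,\cdot;t)\|_\infty\to0$ in probability.

For $d=1$, (iii) still implies (i), and (ii) holds provided that, for a constant $C_0=C_0(\mathcal M,q)$,
$$\rho\ge C_0\sqrt{\log(1/\epsilon)}.\tag{3}$$

**Remark 1.** No relation between $K$ and $\epsilon$ is required, and no condition on spectral gaps. The choice $K=N$ is allowed. When $t/\epsilon\ge2$ is an integer, it gives the estimator computed from powers of the kernel matrix.

**Remark 2.** When $1\ll\rho\ll\log N$, the fill distance, which is of order $(\log N/N)^{1/d}$, is much larger than $\sqrt\epsilon$. The convergence in (ii) includes points in the middle of the resulting holes.

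Sections 3.1–3.4 establish the intermediate results, and Section 3.5 assembles them.

### 3.1 Factorization of the Gaussian weights

For $v:X\to\mathbb R$ and $z\in\mathbb R^n$, define
$$w(z)=\int g_{\epsilon/2}(z,x)\,d\sigma(x),\qquad Iv(z)=\frac1{w(z)}\int g_{\epsilon/2}(z,x)v(x)\,d\sigma(x).$$
We have $w\le2^{d/2}p\le C$. Write $\xi=(x+y)/2$. The parallelogram law gives
$$g_{\epsilon/2}(x,z)\,g_{\epsilon/2}(y,z)=g_{\epsilon/4}(\xi,z)\,g_\epsilon(x,y).\tag{4}$$
Thus $d\Lambda_z(x,y):=g_{\epsilon/4}(\xi,z)\,d\Gamma(x,y)$ is a product measure of mass $w(z)^2$. Set
$$\Theta f(x,y)=\int_{\mathcal M}g_{\epsilon/4}(\xi,z)f(z)\,dz,\qquad \theta=\Theta1,\qquad \theta_2(x,y)=\frac2\epsilon\int_{\mathcal M}g_{\epsilon/4}(\xi,z)|z-\xi|^2dz.$$
Both $\theta$ and $\theta_2$ are bounded, by (2).

Differentiation shows that $\epsilon\bar\nabla Iv(z)$ is the covariance of $x$ and $v(x)$ under the probability measure $g_{\epsilon/2}(z,\cdot)\sigma/w(z)$. Therefore
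$$w^2Iv=\int v(x)\,d\Lambda_z,\qquad w^2\bar\nabla Iv=\int\frac{x-y}{\sqrt{2\epsilon}}\,Dv\,d\Lambda_z,\qquad \int_{\mathcal M}\Lambda_z\,dz=\theta\,\Gamma.\tag{5}$$

The geometry enters through the first of the next two lemmas, and the randomness through the second. Both are proved in Appendix B.

**Lemma 3.1.** Let $u$ be Lipschitz. Along any sequence of finite sets $X\subset\mathcal M$ with $\epsilon\to0$,
$$\int\Big(1+\frac{|x-y|^2}\epsilon\Big)\big(|\theta-1|+|\theta_2-d|\big)\,d\Gamma\to0,\qquad \int_{\mathcal M}\!\int\Big|Du-\nabla u(z)\cdot\frac{x-y}{\sqrt{2\epsilon}}\Big|^2d\Lambda_z\,dz\to0.$$

We now fix some exponents. Define $\alpha\in(0,1)$ by $\frac12=\frac{1-\alpha}{s^*}+2\alpha$, and let
$$\beta=\max\{1/\alpha,\,d+1\},\qquad b=\max\Big\{4\beta,\frac{2s}{2-s}\Big\},\qquad a=\frac b{b-1}\in(1,2).$$
We call the data *regular* if $w\ge\epsilon^{1/4}$ on $\mathcal M$ and $\|w^{-2}-1\|_{L^b}\le1$.

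**Lemma 3.2.** There is a deterministic function $\omega(\epsilon)\to0$ with the following property. Let $\epsilon\le c$ and $1\le\tau\le c\rho$, and assume (3) if $d=1$. With probability at least $1-e^{-\tau}$,
$$\min_{\mathcal M}w\ge\epsilon^{1/4},\qquad \|w^{-2}-1\|_{L^b}\le C\big(\omega(\epsilon)+\sqrt{\tau/\rho}\,\big).$$
If $\mathcal M$ is a closed smooth manifold and $q\in C^2$, then $\omega(\epsilon)\le C\epsilon$.

### 3.2 Smoothing estimates for the DM walk

**Lemma 3.3.** For regular data and $1\le r\le2$,
$$\|w^2Iv\|_{L^r}\le C\|v\|_r,\qquad \|w^2\nabla Iv\|_{L^r}\le C_r\|Dv\|_r\ \ (r>1),\qquad \|Iv\|_{W^{1,s}}\le C\|v\|_{1,2},\tag{6}$$
$$\|v\|_2^2\le C\|Iv\|_{L^2}^2+C\epsilon^{3/4}\mathcal E_N(v).\tag{7}$$

*Proof.* By (5), Hölder's inequality and (2), we have $|w^2Iv|^r\le C\int|v(x)|^rd\Lambda_z$ and $|w^2\bar\nabla Iv|^r\le C_r\int|Dv|^rd\Lambda_z$. Integration in $z$ gives the first two bounds. The third follows from them by Hölder's inequality, since $w^{-2}$ is bounded in $L^{2s/(2-s)}$.

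Since $p\le C$ and $\int_{\mathcal M}g_{\epsilon/2}(z,x)\,dz\ge c$ for $x\in\mathcal M$,
$$\|v\|_2^2\le C\int_{\mathcal M}w\,I(v^2)=C\int_{\mathcal M}\Big(w\,(Iv)^2+\frac\epsilon w\int|Dv|^2d\Lambda_z\Big)dz.$$
Now use $\epsilon^{1/4}\le w\le C$ to obtain (7). ∎

**Proposition 3.1.** For regular data, $x\in\mathcal M$, $1\le k\le2/\epsilon$ and Lipschitz $u$,
$$\|h_k^x\|_2^2\le C(k\epsilon)^{-\beta},\tag{8}$$
$$\sum_{j=1}^k\epsilon\|h_j^x\|_{1,a}\le C(k\epsilon)^{1/4},\tag{9}$$
$$\|P^ku-u\|_\infty\le C\operatorname{Lip}(u)(k\epsilon)^{1/4}.\tag{10}$$

*Proof.* By Cauchy–Schwarz and (6), $\|Iv\|_{L^{1/2}}\le\|w^{-2}\|_{L^1}\|w^2Iv\|_{L^1}\le C\|v\|_1$. Interpolating between $L^{1/2}$ and $L^{s^*}$, and using Lemmas 2.1(b) and 3.3, we obtain the Nash inequality
$$\|v\|_2^2\le C\|v\|_{1,2}^{2(1-\alpha)}\|v\|_1^{2\alpha}+C\epsilon^{3/4}\mathcal E_N(v).$$

Drop the superscript $x$ and put $y_k=\|h_k\|_2^2$. Since $1-P^2\ge1-P$,
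$$y_k-y_{k+1}\ge\epsilon\mathcal E_N(h_k).$$
Also $y_k\le y_1\le\max h_1\le C\epsilon^{-(d+1)/2}$, because $p\ge c\epsilon^{1/4}$.

Suppose that $y_k$ exceeds a large constant $y_*$. As $\|h_k\|_1=1$, the Nash inequality gives
$$\mathcal E_N(h_k)\ge cy_k^{1+\alpha}\qquad\text{or}\qquad \mathcal E_N(h_k)\ge c\epsilon^{-3/4}y_k\ge cy_k^{1+1/(d+1)}.$$
In both cases $y_k-y_{k+1}\ge c\epsilon y_k^{1+1/\beta}$, and by convexity $y_{k+1}^{-1/\beta}\ge y_k^{-1/\beta}+c\epsilon$. Since $y_1^{-1/\beta}\ge c\epsilon$ and $y_k$ is nonincreasing, we get $y_k\le\max\{y_*,(ck\epsilon)^{-\beta}\}$. This is (8).

Next, let $f_j=h_j^{a/2}$. Hölder's inequality and the weighted arithmetic–geometric mean inequality give
$$(Ph_j)^a\le(Pf_j)^{2(a-1)}\big(P(f_j^2)\big)^{2-a}\le(a-1)(Pf_j)^2+(2-a)P(f_j^2).$$
Integrating against $m$,
$$\|h_j\|_a^a-\|h_{j+1}\|_a^a\ge(a-1)\big(\|f_j\|_2^2-\|Pf_j\|_2^2\big)\ge(a-1)\epsilon\|Df_j\|_2^2.$$
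The mean value theorem gives $|Dh_j(y,y')|\le2|Df_j(y,y')|\max\{h_j(y),h_j(y')\}^{1-a/2}$, so $\|Dh_j\|_a\le C\|Df_j\|_2\|h_j\|_a^{1-a/2}$. By Cauchy–Schwarz and telescoping,
$$\sum_{j=J}^{2J-1}\epsilon\|Dh_j\|_a\le C(J\epsilon)^{1/2}\|h_J\|_a.$$
For $J\le k$, interpolation between $L^1(m)$ and $L^2(m)$ gives $\|h_J\|_a\le y_J^{1/b}\le C(J\epsilon)^{-1/4}$. Summing over dyadic $J\le k$ proves (9).

Finally, $|Pu-u|\le C\operatorname{Lip}(u)\sqrt\epsilon/p\le C\operatorname{Lip}(u)\epsilon^{1/4}$ by (2). For $j\ge1$,
$$|P^{j+1}u(x)-P^ju(x)|=\epsilon|\mathcal E_N(u,h_j)|\le\epsilon\|Du\|_b\|Dh_j\|_a.$$
Thus (10) follows from (9). ∎

### 3.3 Uniform convergence of the eigenfunctions

**Proposition 3.2.** Consider a deterministic sequence of regular data with $N\to\infty$, $\epsilon\to0$ and $\|w^{-2}-1\|_{L^b}\to0$. Then $\ell_j:=(1-\lambda_j)/\epsilon\to-\nu_j$ for each $j$. Every subsequence has a further subsequence along which $\|\bar\psi_j-\varphi_j\|_\infty\to0$ for all $j$, for some orthonormal eigenbasis $\{\varphi_j\}$ of $\Delta$.

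*Proof.* Call a sequence $v_N:X\to\mathbb R$ *bounded* if $\max_X|v_N|+\mathcal E_N(v_N)$ is bounded. By (6) and Lemma 2.1(b), a subsequence of $Iv_N$ then converges to some $v$, weakly in $W^{1,s}$ and strongly in $L^2$. The fields $w^2\nabla Iv_N$ are bounded in $L^2$. They differ from $\nabla Iv_N$ by $(w^{-2}-1)w^2\nabla Iv_N$, which tends to zero in $L^s$. Hence they converge weakly in $L^2$ to $\nabla v$, and $v\in W^{1,2}$.

For Lipschitz $u$, Lemma 3.1, Cauchy–Schwarz and (5) give
$$\mathcal E_N(u,v_N)=\int\theta\,Du\,Dv_N\,d\Gamma+o(1)=\int_{\mathcal M}w^2\nabla u\cdot\nabla Iv_N+o(1)\longrightarrow\mathcal E(u,v).\tag{11}$$
If $v_N'$ is another bounded sequence with $Iv_N'\to v'$ in $L^2$, then
$$\langle v_N,v_N'\rangle=\int v_N(x)v_N'(y)\,d\Gamma+\epsilon\mathcal E_N(v_N,v_N')=\int_{\mathcal M}w^2Iv_N\,Iv_N'+o(1)\longrightarrow\int_{\mathcal M}vv'.\tag{12}$$

The restrictions of a fixed Lipschitz $u$ form a bounded sequence, and $\|Iu-u\|_\infty\le C\operatorname{Lip}(u)\epsilon^{1/4}$. By (11) and (12), both quadratic forms therefore converge on every finite-dimensional space of Lipschitz functions. Lipschitz functions are dense in $W^{1,2}$, so the min–max principle gives $\limsup\ell_j\le-\nu_j$.

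With $k=\lceil1/\epsilon\rceil$, (1) and (8) now give $|\bar\psi_j(x)|\le\lambda_j^{-k}\|h_k^x\|_2\le C_j$ on $\mathcal M$ for large $N$. Thus each $\bar\psi_j$ is a bounded sequence. Along a diagonal subsequence, $\ell_j\to\ell_j^\infty\le-\nu_j$, and $I\bar\psi_j$ converges to a function that we call $\varphi_j$. By (11) and (12), the $\varphi_j$ are orthonormal and $-\Delta\varphi_j=\ell_j^\infty\varphi_j$. As $\ell_j^\infty$ is nondecreasing in $j$, orthonormality forces $\ell_j^\infty\ge-\nu_j$. Hence $\ell_j^\infty=-\nu_j$, and $\{\varphi_j\}$ is a complete eigenbasis.

For Lipschitz $u$, (12) gives $\|\bar\psi_j-u\|_2\to\|\varphi_j-u\|_{L^2}$. Since $\varphi_j$ is a uniform limit of Lipschitz functions, $\|\bar\psi_j-\varphi_j\|_2\to0$. Fix $t\in(0,1)$, let $k=\lceil t/\epsilon\rceil$, and write
$$\bar\psi_j-\varphi_j=(1-\lambda_j^k)\bar\psi_j+P^k(\bar\psi_j-\varphi_j)+(P^k-1)(\varphi_j-u)+(P^ku-u).$$
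The second term tends to zero uniformly, by (1) and (8). Using (10) for the last term,
$$\limsup\|\bar\psi_j-\varphi_j\|_\infty\le C_jt+2\|\varphi_j-u\|_\infty+C\operatorname{Lip}(u)t^{1/4}.$$
Let $t\to0$, and then let $u\to\varphi_j$ uniformly. ∎

### 3.4 Necessity of a diverging degree

The obstruction is deterministic, so no placement of the points can avoid it.

**Proposition 3.3.** Consider any sequence of sets $X\subset\mathcal M$ of $N$ distinct points, with $\epsilon\to0$ and $1\le K\le N$. If $\bar H^K_{\epsilon,N}(\cdot,\cdot;t)\to H(\cdot,\cdot;t)$ uniformly for one $t>0$, then $\rho\to\infty$.

*Proof.* We first show that $w$ must be nearly constant on the scale $\sqrt\epsilon$. Since $\bar\psi_0$ is constant, $\int\bar H^K_{\epsilon,N}(x,y;t)\,dm(y)=1$. Every weak limit $m_\infty$ of $m$ thus satisfies $\int H(x,y;t)\,dm_\infty(y)=1$ for all $x$. It follows that $m_\infty-\mathrm{Vol}$ annihilates every $\varphi_j$, so $m\to\mathrm{Vol}$ weakly.

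Let $T$ be the operator on $L^2(m)$ with kernel $\bar H^K_{\epsilon,N}(\cdot,\cdot;t)$, so that $0\le T\le1$. For Lipschitz $u$,
$$\langle u,F(T)u\rangle\to\int_{\mathcal M}u\,F(e^{t\Delta})u$$
for every polynomial $F$, and hence for every $F\in C[0,1]$. Take $F(\lambda)=\lambda^{\kappa/t}-\lambda^{2\kappa/t}$ with $\kappa>0$. Since $\lambda^k-\lambda^{2k}\le k(1-\lambda)$ for real $k\ge1$, we have $\langle u,F(T)u\rangle\le\kappa\mathcal E_N(u)$ once $\epsilon\le\kappa$. Passing to the limit, dividing by $\kappa$ and letting $\kappa\to0$ gives $\liminf\mathcal E_N(u)\ge\mathcal E(u)$. Summing over the $n$ coordinate functions,
$$\liminf\int\frac{|x-y|^2}{2\epsilon}\,d\Gamma\ge dV.$$

On the other hand, $(x-z)\cdot(y-z)=|z-\xi|^2-|x-y|^2/4$. By (4) and Lemma 3.1,
$$2\epsilon\int_{\mathcal M}|\bar\nabla w|^2=\int\Big(\theta_2-\theta\frac{|x-y|^2}{2\epsilon}\Big)d\Gamma=d\,m(\mathcal M)-\int\frac{|x-y|^2}{2\epsilon}\,d\Gamma+o(1).$$
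Consequently $\eta:=\epsilon\int_{\mathcal M}|\bar\nabla w|^2\to0$. Also $\int_{\mathcal M}w^2=\int\theta\,d\Gamma\to V$.

Now suppose that $\rho$ is bounded along a subsequence. Let $G$ be the set of $z\in\mathcal M$ such that $w(z)\ge\frac12$ and, for all $r>0$,
$$\mu_N(B(z,r))\le Ar^d,\qquad \epsilon\int_{B(z,r)}|\bar\nabla w|^2\le A\eta r^d.$$
Since $w\le C$ and $\int w^2\to V$, the set $\{w\ge\frac12\}$ has volume bounded below. By the weak $(1,1)$ maximal inequality, the other two conditions remove volume at most $C/A$. For a large fixed $A$, therefore, $\mathrm{Vol}(G)\ge c$. Some point $z$ with a tangent plane then belongs to $G$ infinitely often.

Along a further subsequence, the blow-ups of $\sigma$ at $z$ converge vaguely to a measure $\sigma_\infty$. It is supported on $T_z$ and has uniformly bounded mass on unit balls. Each blow-up has at most $A\rho R^d$ atoms in $B(0,R)$, so $\sigma_\infty$ is purely atomic.

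By (2), $w(z+\sqrt\epsilon\,\cdot)$ converges in $C^1_{\rm loc}$ to $W=\int g_{1/2}(\cdot,x)\,d\sigma_\infty(x)$. The definition of $G$ gives $W(0)\ge\frac12$ and $\bar\nabla W=0$ on $T_z$. Thus, on $T_z\cong\mathbb R^d$, the tempered distribution $\sigma_\infty-W(0)\,\mathrm{Leb}$ has zero convolution with a Gaussian. The Fourier transform of a Gaussian has no zeros, so $\sigma_\infty=W(0)\,\mathrm{Leb}$. This is impossible for a purely atomic measure. ∎

### 3.5 Proof of Theorem 3.1

Clearly (ii) implies (iii). If (iii) holds, we can choose realizations along which the error tends to zero, and Proposition 3.3 gives (i).

Assume (i), or (3) if $d=1$. Lemma 3.2 with $\tau=\sqrt\rho$ provides events of probability tending to one, and any sequence of realizations from these events eventually satisfies the hypotheses of Proposition 3.2. It suffices to show that the error in (ii) tends to zero along each such sequence. For this we may pass to a subsequence as in that proposition.

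Fix $J$. Since $\lambda_0=1$ and $\ell_j\to-\nu_j>0$ for $j\ge1$, we have $\lambda_j^{t/\epsilon}\to e^{\nu_jt}$ uniformly in $t\ge0$. The first $J$ terms of $\bar H^K_{\epsilon,N}$ therefore converge to those of $H$, uniformly in $x,y,t$.

For the remaining terms, assume $t_0\le1$ and let $k=\lfloor t_0/(4\epsilon)\rfloor$. For $t\ge t_0$, (1) and (8) give
$$\sum_{J\le j<N}\lambda_j^{t/\epsilon}\bar\psi_j(x)^2\le\lambda_J^{t_0/(2\epsilon)}\|h_k^x\|_2^2\le Ct_0^{-\beta}e^{-\ell_Jt_0/2}.$$
Similarly $\sum_{j\ge J}e^{\nu_jt}\varphi_j(x)^2\le e^{\nu_Jt_0/2}H(x,x;t_0/2)$. By Cauchy–Schwarz, the upper limit of the error in (ii) is at most $C_{t_0}e^{\nu_Jt_0/2}$. Let $J\to\infty$. ∎

## 4 Error analysis on smooth manifolds

We now quantify the convergence in the geometric setting of [19]. Write $t_*=\min\{t,1\}$.

**Theorem 4.1.** Let $\mathcal M$ be a closed connected smooth submanifold and let $q\in C^2$ be positive. Let $\epsilon\le c$ and $1\le\tau\le c\rho$, and assume (3) if $d=1$. Put
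$$\delta=\epsilon+\sqrt{\frac\tau{N\epsilon^{d/2}}}.$$
With probability at least $1-e^{-\tau}$, for all $1\le K\le N$ and all $t\ge\delta^{1/(d+2)}$,
$$\big\|\bar H^K_{\epsilon,N}(\cdot,\cdot;t)-H(\cdot,\cdot;t)\big\|_\infty\le Ct_*^{-d/2}\Big(\delta\,t_*^{-d-2}+e^{-cK^{2/d}t}\Big).\tag{13}$$
If $\tau=2\log N$, then with probability at least $1-2N^{-2}$ the same bound holds for $H^K_{\epsilon,N}(x,y;t)-H(x,y;t)/\sqrt{q(x)q(y)}$.

**Remark 3.** Fix $t$ and take $K\ge C_t(\log N)^{d/2}$. The choice $\epsilon\asymp N^{-2/(d+4)}$ gives an error of order $N^{-2/(d+4)}$ in probability for $\bar H^K_{\epsilon,N}$. The choice $\epsilon\asymp(\log N/N)^{2/(d+4)}$ gives the rate $(\log N/N)^{2/(d+4)}$ for $H^K_{\epsilon,N}$. The term $1/K$ limits the bound of [19] to $(\log N/N)^{s_d/(5-1/d)}$.

**Remark 4.** For uniform samples the limit of $H^K_{\epsilon,N}$ is $VH$, the heat kernel with respect to $\mu$. Under the hypotheses of [19, Theorem 3.1], with $\tau=2\log N$, we have $\delta\le C\epsilon\le CK^{-10+2/d}$ and $t\ge8\log K/(cK^{2/d})$. The first term in (13) is then at most $CK^{-7+6/d}\le C/K$ for $t\le1$, and at most $C\epsilon$ for $t\ge1$. The second is at most $CK^{-3}e^{-cK^{2/d}t/2}$. So Theorem 4.1 contains that theorem, up to the values of the constants.

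For the proof, put $\gamma=d+2$ and $\gamma_0=d+\frac32$. Choose $s$ so close to $2$ that
$$\vartheta:=\frac12-\frac d2\Big(\frac1s-\frac12\Big)>\frac{\gamma_0}{2\gamma}.$$
In Sections 4.1 and 4.2 we work on the event of Lemma 3.2. There $\delta$ is small, the data are regular, and $\|w^{-2}-1\|_{L^b}+\|w-1\|_{L^b}\le C\delta$.

### 4.1 Consistency on smooth functions

**Lemma 4.1.** For smooth $f,u$ and all $v:X\to\mathbb R$,
$$\Big|\langle f,v\rangle-\int_{\mathcal M}f\,Iv\Big|\le C\delta\|f\|_{C^2}\|v\|_{1,a},\tag{14}$$
$$|\mathcal E_N(u,v)+\langle\Delta u,v\rangle|\le C\delta\|u\|_{C^4}\|v\|_{1,a},\tag{15}$$
$$\|Pu-u\|_\infty\le C\delta\|u\|_{C^2}.\tag{16}$$

*Proof.* Appendix A shows that, for all $x,y\in\mathcal M$,
$$\Big|\Theta f(x,y)-\frac{f(x)+f(y)}2\Big|\le C\|f\|_{C^2}\Big(\epsilon+\frac{|x-y|^4}\epsilon\Big),\tag{17}$$
$$\Big|u(x)-u(y)-(x-y)\cdot\frac{\nabla u(x)+\nabla u(y)}2\Big|\le C\|u\|_{C^3}|x-y|^3.\tag{18}$$
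Combining these with (5), (2) and Hölder's inequality,
$$\int_{\mathcal M}w^2f\,Iv=\int v(x)\,\Theta f\,d\Gamma=\langle f,v\rangle-\frac\epsilon2\mathcal E_N(f,v)+O(\epsilon\|f\|_{C^2}\|v\|_a),$$
$$\int_{\mathcal M}w^2\nabla u\cdot\nabla Iv=\int Dv\,\frac{x-y}{\sqrt{2\epsilon}}\cdot\Theta(\nabla u)\,d\Gamma=\mathcal E_N(u,v)+O(\epsilon\|u\|_{C^3}\|Dv\|_a).$$
By (6) and $\|w^{-2}-1\|_{L^b}\le C\delta$, removing the weight $w^2$ changes the left sides by at most $C\delta\|f\|_\infty\|v\|_a$ and $C\delta\|u\|_{C^1}\|Dv\|_a$, respectively. The first line gives (14). The second gives (15), after integrating by parts and applying (14) to $f=\Delta u$.

If $\delta\ge\epsilon^{1/4}$, then (16) follows from (10). Suppose $\delta<\epsilon^{1/4}$. By (4) and (17), for every $x\in\mathcal M$,
$$\int_{\mathcal M}g_{\epsilon/2}(x,z)w(z)f(z)\,dz=\frac{p(x)}2\big(f(x)+Pf(x)\big)+O(\epsilon\|f\|_{C^2}).$$
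The left side equals $f(x)+O(\epsilon\|f\|_{C^2})+O(\delta\|g_{\epsilon/2}(x,\cdot)f\|_{L^a})$. For $f=1$ the last norm is at most $C\epsilon^{-d/(2b)}\le C\epsilon^{-1/8}$, so $p(x)\ge\frac12$. For $f=u-u(x)$ it is at most $C\epsilon^{3/8}\|u\|_{C^1}$, and (16) follows. ∎

Write $H_y(t)=H(\cdot,y;t)$.

**Proposition 4.1.** For all $x,y\in\mathcal M$, $k\ge1$ and $0<t\le t'$,
$$\|P^kH_y(t)-H_y(t+k\epsilon)\|_\infty+\big|\langle H_x(t),H_y(t')\rangle-H(x,y;t+t')\big|\le C\delta\,t_*^{-\gamma_0}.$$

*Proof.* We use the standard bounds $\|H_y(t)-1/V\|_{C^i}\le Ct_*^{-(d+i)/2}e^{\nu_1t}$ for $i\le4$. The estimate of the second term is (14) with $v=1$ and $f=H_x(t)H_y(t')$.

For the first term, let $u_j=H_y(t+j\epsilon)-1/V$ and $r_j=Pu_j-u_{j+1}$. Then
$$P^ku_0-u_k=\sum_{j<k}P^{k-1-j}r_j.$$
Since $u_{j+1}=u_j+\epsilon\Delta u_j+O(\epsilon^2\|u_j\|_{C^4})$, the bounds (15) and (16) give
$$|\langle r_j,v\rangle|\le C\epsilon\delta\|u_j\|_{C^4}\|v\|_{1,a},\qquad \|r_j\|_\infty\le C\delta\|u_j\|_{C^4}.$$
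Use the second bound for $j=k-1$, and the first with $v=h^x_{k-1-j}$ for the other terms. By (9), the sum is at most $C\delta\max_j\|u_j\|_{C^4}$ when $k\epsilon\le2$.

For larger $k$, split the steps into blocks of length $\lceil1/\epsilon\rceil$. The errors of the blocks add, because $P$ contracts the supremum norm, and they decay geometrically. The total is at most $C\delta t_*^{-d/2-2}\le C\delta t_*^{-\gamma_0}$. ∎

### 4.2 Proof of Theorem 4.1

Fix $t\ge\delta^{1/\gamma}$, and set $\eta=\delta t_*^{-\gamma}\le1$ and $k_0=\lfloor t_*/(8\epsilon)\rfloor$. Then $k_0\epsilon\asymp t_*$. Let $v_k^x=h_k^x-H_x(k\epsilon)$. For $k\ge k_0$ and $t'>0$, Proposition 4.1 and (1) give
$$|\langle v_k^x,H_y(t')\rangle|\le C\delta\min\{t',t_*\}^{-\gamma_0},\qquad \|v_k^x-P^{k-k_0}v_{k_0}^x\|_\infty\le C\delta t_*^{-\gamma_0}.\tag{19}$$
Expanding $\langle h_k^x,h_k^y\rangle$, we also obtain
$$\bar H^N_{\epsilon,N}(x,y;2k\epsilon)-H(x,y;2k\epsilon)=\langle v_k^x,v_k^y\rangle+O(\eta).\tag{20}$$

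*Step 1: the quadratic term.* We claim that $v=P^{k_0}v_{k_0}^x$ satisfies $\|v\|_2\le C\sqrt\eta$. Let $\varsigma=(\delta t_*^\gamma)^{1/(2\gamma_0)}$, so that $\delta\varsigma^{-\gamma_0}=\sqrt\eta$ and $\varsigma\le t_*$. By (14), $\|H_z(\varsigma)\|_1\le C$. Hence (19) with $k=2k_0$ gives $|\langle v,H_z(\varsigma)\rangle|\le C\sqrt\eta$ for all $z\in\mathcal M$. Applying (14) again,
$$\|e^{\varsigma\Delta}Iv\|_\infty\le C\sqrt\eta+C\delta\varsigma^{-d/2-1}\|v\|_{1,2}.$$
The Sobolev embedding $W^{1,s}\subset W^{2\vartheta,2}$ and (6) give $\|Iv-e^{\varsigma\Delta}Iv\|_{L^2}\le C\varsigma^\vartheta\|v\|_{1,2}$. Since $\epsilon\le\delta\le\varsigma^{\gamma_0}$, both $\epsilon^{3/8}$ and $\delta\varsigma^{-d/2-1}$ are at most $\varsigma^\vartheta$. Thus (7) yields
$$\|v\|_2\le C\sqrt\eta+C\varsigma^\vartheta\|v\|_{1,2}.\tag{21}$$

By (8), $\|v_{k_0}^x\|_2\le C\delta^{-\beta}$. Split the eigenfunction expansion of $v$ at $\ell_j=A:=C_1t_*^{-1}\log(1/\delta)$. For a large constant $C_1$,
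$$\mathcal E_N(v)\le A\|v\|_2^2+(k_0\epsilon)^{-1}e^{-k_0\epsilon A}\|v_{k_0}^x\|_2^2\le A\|v\|_2^2+\delta^2.$$
Moreover $\varsigma^{\gamma_0/(2\gamma)}\le t_*^{1/2}$ and $\vartheta>\gamma_0/(2\gamma)$, so $\varsigma^\vartheta\sqrt A\le C\delta^c\sqrt{\log(1/\delta)}$. For small $\delta$, the last term of (21) is therefore at most $\frac12\|v\|_2+C\delta$. This proves the claim.

*Step 2: the untruncated kernel.* By the claim and (19), $\|v_k^x\|_2\le C\sqrt\eta$ for all $k\ge2k_0$. For these $k$, the right side of (20) is $O(\eta)$. In particular,
$$\bar H^N_{\epsilon,N}(x,x;4k_0\epsilon)\le Ct_*^{-d/2}.\tag{22}$$
Take $k=\lfloor t/(2\epsilon)\rfloor$. For $\lambda\in[0,1]$,
$$0\le\lambda^{2k}-\lambda^{t/\epsilon}\le2(1-\lambda)\lambda^{2k}\le C(\epsilon/t_*)\lambda^{4k_0}.$$
By (22), replacing $2k\epsilon$ with $t$ changes $\bar H^N_{\epsilon,N}$ by at most $C\epsilon t_*^{-d/2-1}\le C\eta$. The same holds for $H$. Hence
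$$\|\bar H^N_{\epsilon,N}(\cdot,\cdot;t)-H(\cdot,\cdot;t)\|_\infty\le C\delta t_*^{-\gamma}\qquad\text{for all }t\ge\delta^{1/\gamma}.\tag{23}$$

*Step 3: truncation.* Let $K<N$ and $t'=C_2\max\{K^{-2/d},\delta^{1/\gamma}\}$. We have $H(x,x;t')\le1/V+C(t')^{-d/2}$, and $m(\mathcal M)\le V+C\delta$ by (14). Integrating (23) over the diagonal against $m$ gives
$$1+K\lambda_K^{t'/\epsilon}\le\sum_j\lambda_j^{t'/\epsilon}\le1+C(t')^{-d/2}+C\delta(t'_*)^{-\gamma}.$$
For large $C_2$ and small $\delta$, it follows that $\lambda_K^{t'/\epsilon}\le e^{-1}$. By (22), the terms with $j\ge K$ contribute at most
$$Ct_*^{-d/2}\lambda_K^{t/(2\epsilon)}\le Ct_*^{-d/2}\Big(e^{-cK^{2/d}t}+e^{-ct\delta^{-1/\gamma}}\Big).$$
The last exponential is at most $C\delta t^{-\gamma}$, which proves (13).

*Step 4: the symmetric kernel.* Let $\tau=2\log N$. The functions $q_{\epsilon,N}$ and $p$ are $CN^2$-Lipschitz. Apply the moment bounds (24) and (25) of Appendix B, with order $C\log N$, on an $N^{-3}$-net of $\mathcal M$. Their population counterparts are $q+O(\epsilon)$ and $1+O(\epsilon)$. With probability at least $1-N^{-2}$, therefore,
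$$\|q_{\epsilon,N}-q\|_\infty+\|p-1\|_\infty\le C\delta.$$
Then $\|\hat q_{\epsilon,N}-1/q\|_\infty\le C\delta$. The last assertion follows from (13), Definition 2.1 and $H\le Ct_*^{-d/2}$. ∎

### 4.3 The role of the diagonal factor

**Proposition 4.2.** Let $\mathcal M$ be a compact connected smooth submanifold with $d\ge2$, sampled uniformly. Let $\epsilon\to0$, $\rho\to\infty$ and $K\to\infty$, and fix $t>0$.

(a) If $\mathcal M$ is closed, then $H^K_{\epsilon,N}(\cdot,\cdot;t)\to VH(\cdot,\cdot;t)$ uniformly in probability if and only if $\rho/\log N\to\infty$.

(b) If $z\in\partial\mathcal M$, then $H^K_{\epsilon,N}(z,z;t)\to(2\log2)\,VH(z,z;t)$ in probability.

*Proof.* Sufficiency in (a) is contained in Theorem 4.1. For the other assertions, Theorem 3.1 and $H(z,z;t)\ge1/V$ reduce the problem to computing $\hat q_{\epsilon,N}(z)/V$ at a suitable point $z$. In (b), $z$ is given, and we let $A\subset\mathbb R^d$ be the tangent half-space.

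In (a), suppose that $\rho\le C\log N$ along a subsequence. Take a maximal $\epsilon^{1/4}$-separated set. It has at least $c\epsilon^{-d/4}=c\sqrt{N/\rho}$ points. Consider the balls of radius $r\sqrt\epsilon$ around them. For small fixed $r$, each ball is empty with probability at least $N^{-1/8}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to one.

Condition on the sample points in these balls, and let $z$ be the center of the first empty one. The other $N(1-o(1))$ points are i.i.d. uniform outside the balls, and points in the other balls contribute $o(1)$ to Gaussian sums near $z$. In this case let $A=\mathbb R^d\setminus B(0,r)$.

In both cases, identify $T_z$ with $\mathbb R^d$. The blow-up of $V\mu_N$ at $z$ converges vaguely in probability to Lebesgue measure on $A$, since the variances are $O(1/\rho)$. Gaussian tails are uniformly small in expectation. Hence $Vq_{\epsilon,N}(z+\sqrt\epsilon\,\cdot)$ converges locally uniformly, in probability, to $Q=\int_Ag_1(\cdot,y)\,dy$. Using (2) for the tail of $p$,
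$$\frac{\hat q_{\epsilon,N}(z)}V\longrightarrow\frac1{Q(0)}\int_A\frac{g_1(0,y)}{Q(y)}\,dy.$$
This limit exceeds $1$ because $Q<1$, which proves (a). For a half-space, $Q$ depends on one variable and $Q(0)=\frac12$, so the limit equals $2\int_0^\infty Q'/Q=2\log2$. ∎

## 5 Summary

The DM eigenfunctions recover the heat kernel uniformly on every compact Ahlfors regular rectifiable set with a Poincaré inequality. In dimension $d\ge2$, they do so exactly when $N\epsilon^{d/2}\to\infty$. On closed smooth manifolds the error at a fixed time, with enough modes retained, is $O(\epsilon+(N\epsilon^{d/2})^{-1/2})$ in probability. The symmetric kernel of [19] needs an additional factor of $\log N$ in the degree, and it has a different limit at boundary points.

We have not proved a rate on nonsmooth sets. We also do not claim that the rate in Theorem 4.1, or condition (3) for curves, is optimal.

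## Appendix A. Gaussian averages at a midpoint

We prove (17) and (18) on a closed smooth manifold. Extend functions to $\mathbb R^n$ by making them constant along normals near $\mathcal M$ and multiplying by a fixed cutoff. This preserves $C^k$ norms up to constants, and $\bar\nabla u=\nabla u$ on $\mathcal M$. Then (18) is the error bound for the trapezoidal rule on the segment from $y$ to $x$.

For (17), let $F(\zeta)=\int_{\mathcal M}g_{\epsilon/4}(\zeta,z)f(z)\,dz$ for $\zeta\in\mathbb R^n$. For $\zeta\in\mathcal M$, the Gaussian has mass $1+O(\epsilon)$, and its first and second moments about $\zeta$ are $O(\epsilon)$ [12]. Hence $F=f+O(\epsilon\|f\|_{C^2})$ on $\mathcal M$. The same holds with $g_{\epsilon/2}$ or $g_\epsilon$ in place of $g_{\epsilon/4}$.

Let $\xi_0\in\mathcal M$ be a nearest point to $\xi$. The vector $e=\xi-\xi_0$ is normal at $\xi_0$, and $|e|\le C|x-y|^2$. Since $|e\cdot(z-\xi_0)|\le C|e||z-\xi_0|^2$ for $z\in\mathcal M$, we have $|e\cdot\bar\nabla F(\xi_0)|\le C|e|\|f\|_\infty$. By (2), $|\bar\nabla^2F|\le C\|f\|_\infty/\epsilon$ on $\mathbb R^n$. Taylor's theorem gives
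$$|F(\xi)-f(\xi_0)|\le C\|f\|_{C^2}\big(\epsilon+|e|+|e|^2/\epsilon\big).$$
Finally, both $f(\xi_0)$ and $\frac12(f(x)+f(y))$ lie within $C\|f\|_{C^2}|x-y|^2$ of $f(\xi)$. Since $|x-y|^2\le\epsilon+|x-y|^4/\epsilon$, (17) follows.

## Appendix B. Proofs of the lemmas

### B.1 Proof of Lemma 3.1

Fix $R\ge1$ and a point $z$ at which the conclusions of Lemma 2.1(a) hold. For $x,y\in\mathcal M\cap B(z,R\sqrt\epsilon)$, the point $(\xi-z)/\sqrt\epsilon$ lies within $o(1)$ of $T_z\cap B(0,R)$. Vague convergence of the blow-ups and the tail bound (2) show that $\theta\to1$ and $\theta_2\to d$, uniformly over such pairs. Differentiability of $u$ at $z$ shows that $Du-\nabla u(z)\cdot(x-y)/\sqrt{2\epsilon}\to0$, also uniformly.

Both integrands in the lemma are bounded by $C(1+|x-y|^2/\epsilon)$, with $C$ depending on $u$. Call the first one $\Phi$. By the lower volume bound,
$$\int\Phi\,d\Gamma\le C\int_{\mathcal M}\Big(\epsilon^{-d/2}\int_{\{|x-z|<\sqrt\epsilon\}}\Phi\,d\Gamma\Big)dz.$$
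Consider the inner integral here and the inner integral in the second assertion. By (2), both are bounded uniformly in $z$. Also by (2), the pairs with a point outside $B(z,R\sqrt\epsilon)$ contribute an amount that tends to zero as $R\to\infty$, uniformly in $\epsilon$. Both inner integrals therefore tend to zero for almost every $z$, and dominated convergence completes the proof. ∎

### B.2 Proof of Lemma 3.2

*Bias.* Let $q_\epsilon=\int g_\epsilon(\cdot,y)\,d\mu(y)$, so that $c\le q_\epsilon\le C$ on $\mathcal M$. Define
$$\bar w=\int_{\mathcal M}g_{\epsilon/2}(\cdot,x)\frac{q(x)}{q_\epsilon(x)}\,dx,\qquad \omega(\epsilon)=\|\bar w-1\|_{L^b}.$$
At Lebesgue points of $q$ with a tangent plane, $q_\epsilon\to q$ and $\int_{\mathcal M}g_{\epsilon/2}(\cdot,x)\,dx\to1$. So $q/q_\epsilon\to1$ in $L^b$. The Gaussian integral operator is bounded on $L^b$ by (2), and hence $\omega(\epsilon)\to0$. In the smooth case, Appendix A gives $q/q_\epsilon=1+O(\epsilon)$ and $\omega(\epsilon)\le C\epsilon$.

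*Fluctuations.* Let $1\le k\le\rho$. For $y\in\mathbb R^n$ and $i\le n$, the quantity $\epsilon^{i/2}\bar\nabla^i(q_{\epsilon,N}-q_\epsilon)(y)$ is an average of $N$ centered i.i.d. terms whose size and variance are at most $C\epsilon^{-d/2}$. By Bernstein's inequality, its $L^k(\mathbb P)$ norm is at most $C\sqrt{k/\rho}$. The rescaled embedding $W^{n,1}\subset L^\infty$ on a Euclidean ball $B$ of radius $\sqrt\epsilon$, together with Minkowski's inequality, gives
$$\Big\|\sup_B|q_{\epsilon,N}-q_\epsilon|\Big\|_{L^k(\mathbb P)}\le C\sqrt{k/\rho}.\tag{24}$$

For $F=g_{\epsilon/2}(z,\cdot)$ or $F=g_\epsilon(z,\cdot)$,
$$\int F\,d\sigma-\int\frac F{q_\epsilon}\,d\mu=\int\frac F{q_\epsilon}\,d(\mu_N-\mu)+\int F\,\frac{q_\epsilon-q_{\epsilon,N}}{q_\epsilon}\,d\sigma.$$
Bernstein's inequality applies to the first term. For the second, cover $\mathcal M$ by boundedly overlapping balls $B_l$ of radius $\sqrt\epsilon$. That term is at most
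$$C\sum_l\epsilon^{d/2}\sup_{B_l}F\,\sup_{B_l}|q_{\epsilon,N}-q_\epsilon|,$$
and $\sum_l\epsilon^{d/2}\sup_{B_l}F\le C$. Thus (24) yields
$$\Big\|\int F\,d\sigma-\int\frac F{q_\epsilon}\,d\mu\Big\|_{L^k(\mathbb P)}\le C\sqrt{k/\rho}.\tag{25}$$
Take $k=\tau+b$, integrate the $k$th power over $z\in\mathcal M$, and apply Markov's inequality. With probability at least $1-e^{-\tau}/3$,
$$\|w-\bar w\|_{L^b}\le C\sqrt{\tau/\rho}.\tag{26}$$

*Holes.* The triangle inequality gives $g_{\epsilon/2}(z,x)g_\epsilon(x,y)\le Cg_{2\epsilon}(z,x)g_{2\epsilon}(z,y)$. By Cauchy–Schwarz,
$$q_{\epsilon/2,N}(z)^2\le w(z)\int g_{\epsilon/2}(z,x)\,q_{\epsilon,N}(x)\,d\mu_N(x)\le Cw(z)\,q_{2\epsilon,N}(z)^2.$$
Let $z\in\mathcal M$, $R\ge1$ and $B=B(z,R\sqrt\epsilon)$. By the Chernoff and Bernstein inequalities, each of the events $\mu_N(B)<\mu(B)/2$ and $q_{2\epsilon,N}(z)>CR^d$ has probability at most $e^{-c\rho R^d}$. (The first is empty if $B\supset\mathcal M$.) Outside them, $q_{\epsilon/2,N}(z)\ge ce^{-R^2/2}$. Hence, for some $c_0\in(0,1]$,
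$$\mathbb P\big(w(z)<c_0e^{-2R^2}\big)\le2e^{-c\rho R^d}.\tag{27}$$

Let $L=\sqrt{\log(1/\epsilon)}$. For $1\le R\le L$ we have $\rho R^d\ge AR^2$, where the constant $A$ can be made as large as we wish. For $d\ge2$ this follows from $\rho\ge1/c$, and for $d=1$ from (3).

Apply (27) with $R=L/4$ on an $\epsilon$-net of $\mathcal M$, which has at most $C\epsilon^{-d}$ points. Outside an event of probability at most $C\epsilon^{-d}e^{-c\rho R^d}\le Ce^{-c'\rho}$, we have $w\ge c_0\epsilon^{1/8}$ on the net. By (2), $w$ is $C\epsilon^{-1/2}$-Lipschitz, so $w\ge\epsilon^{1/4}$ on $\mathcal M$.

Finally, let $Z=w^{-2}\mathbf 1\{\epsilon^{1/4}\le w<c_0e^{-2}\}$. Decomposing according to the integer $R$ with $c_0e^{-2(R+1)^2}\le w<c_0e^{-2R^2}$, we get from (27)
$$\mathbb E\|Z\|_{L^b}^b\le C\sum_{1\le R\le L}e^{4b(R+1)^2-c\rho R^d}\le Ce^{-c'\rho}.$$
By Markov's inequality, $\|Z\|_{L^b}\le C\rho^{-1/2}$ outside an event of probability at most $Ce^{-c'\rho/2}$. When the constant in $1\le\tau\le c\rho$ is small enough, this event and the preceding one each have probability at most $e^{-\tau}/3$. Wherever $w\ge\epsilon^{1/4}$, we have $|w^{-2}-1|\le C|w-1|+Z$. Together with (26), this proves the lemma. ∎
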